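# An example of finite-time breakdown of the infinite-width limit of two-layer neural networks for the Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dus and Ehrlacher solve the Poisson equation with Neumann boundary condition by training a two-layer network with a smooth, non-homogeneous activation. For compactly supported initial measures, they show that wide networks follow a deterministic gradient curve. We determine how far compactness can be relaxed. Let $a$ be the outer weight and let $\varphi$ be nondecreasing. If $\int^\infty\varphi(R)R^{-2}dR=\infty$, the condition $\mathbb E\,e^{\varphi(|a|)}<\infty$ gives a unique gradient curve and a law of large numbers in every dimension. If the integral converges, both can fail, even for independent parameters with uniform inner weights and biases. Our example is in dimension one. Its source is a finite cosine sum, and the law of $a$ is a specially constructed smooth perturbation of the Gaussian. The trained networks converge at the Monte Carlo rate up to a time $t_*>0$ and have no deterministic limit on any longer interval. The limit equation has a continuum of solutions, which all coincide until $t_*$.

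## 1 Introduction

### 1.1 Literature review

Mean-field analyses of neural networks [2, 3, 4] replace a wide random network by the deterministic solution of a transport equation. Dus and Ehrlacher [1] follow this approach for the Poisson equation on the cube. They construct a gradient curve and prove that finite networks converge to it when the initial measure has compact support [1, Theorems 5 and 6]. Their activation is not homogeneous, and the inner parameters of a neuron with outer weight $a$ move at a speed proportional to $a$. The velocity field is therefore not globally Lipschitz. This raises three questions.

- *Which initial laws are admissible?* For bounded activations, Chizat and Bach [2] assume bounded outer weights. Petit, Poon and Peyré [5, Theorem 1] treat sub-Gaussian laws for a large class of shallow models. For regression, Sirignano and Spiliopoulos [4, Theorem 1.2] only need $\mathbb E\,e^{q|a|}<\infty$ for some $q>0$. This is the weakest assumption on $a$ that we know of.

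- *For how long does the approximation hold?* The works [6, 7] give conditions under which a polynomial width suffices over long times. In these settings the limit at each fixed time is deterministic, and the issue is the rate.

- *Can the limit fail to exist?* Non-uniqueness is known for some McKean–Vlasov equations with locally Lipschitz coefficients [8]. A sharp integral test for uniqueness was recently obtained for vortex arrays [9]. We know of no published example for the gradient flow of a smooth two-layer network with independently drawn parameters.

### 1.2 Contribution

We give such an example in the model of [1], for $d=1$ and regularization parameter $\tau\ge10$. It can be made to satisfy any moment condition $\mathbb E\,e^{\varphi(|a|)}<\infty$ that our uniqueness theorem does not cover. Its initial law does not concentrate neurons near an unstable point: the inner parameters are uniform and independent of $a$. The instability is created by the training.

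The mechanism is as follows. Neurons with large $a$ first gather exponentially close to a stable point. This point loses its stability at time $t_*$. Sampling noise then displaces the heaviest neurons, these displace a lighter and more numerous group, and so on. The total duration is bounded independently of the width, so a vanishing noise has a macroscopic effect.

Three ideas are borrowed. The uniqueness proof is an Osgood argument in the manner of Yudovich [10]. Contraction followed by a delayed escape is classical for dynamic pitchfork bifurcations [11]. The passage of an error through infinitely many scales in finite time goes back to Lorenz [12]. Our work consists in realizing such a cascade inside the network, with product initial data.

Section 2 states the results. Section 3 proves well-posedness, and Section 4 constructs the example. The source term is chosen in Appendix A.

**Notation.** $C$ denotes a positive constant that may change from line to line. We write $X\asymp Y$ for $C^{-1}Y\le X\le CY$, and $x_+=\max(x,0)$.

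## 2 Preliminaries

### 2.1 Problem setting

Let $\Omega=[0,1]^d$ and let $f\in L^2(\Omega)$ have mean zero. Let $u^\star$ be the mean-zero solution of $-\Delta u^\star=f$ with $\partial_nu^\star=0$. We equip $H^1(\Omega)$ with the equivalent scalar product
$$\langle u,v\rangle=\int_\Omega\nabla u\cdot\nabla v+\int_\Omega u\int_\Omega v$$
and its norm $\|\cdot\|$. Up to an additive constant, the energy minimized in [1] is $\frac12\|u-u^\star\|^2$.

### 2.2 Activation function

Let $\rho$ be the probability density on $(-1,1)$ proportional to $\exp(-\frac12\tan^2(\pi y/2))$, and let $\rho_\tau=\tau\rho(\tau\,\cdot)$. Fix $\tau\ge1$ and put $r_\tau=\rho_\tau*(\cdot)_+$. The regularized hat function of [1] is
$$\sigma(y)=r_\tau(y+1)-r_\tau(2y)+r_\tau(y-1).$$
It is smooth, even and supported in $[-1-1/\tau,1+1/\tau]$, and
$$\sigma''(y)=\rho_\tau(y+1)-2\rho_{2\tau}(y)+\rho_\tau(y-1).\tag{1}$$

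### 2.3 Infinite width two-layer neural networks

A neuron has parameters $\theta=(c,a,\omega)\in\Theta$, where $c,a\in\mathbb R$ and
$$\omega=(w,b)\in S^{d-1}\times[-\sqrt d-2,\sqrt d+2].$$
Put $\sigma_\omega(x)=\sigma(w\cdot x+b)$ and $\Phi(\theta)=c+a\sigma_\omega$. A measure $\mu\in\mathcal P_2(\Theta)$ represents the function $\int\Phi\,d\mu$.

**Definition 1.** A *gradient curve* is a $W_2$-continuous curve $\mu(t)$, representing functions $u_t$, such that $\mu(t)$ is the image of $\mu(0)$ under the flow of
$$\dot c=\langle u^\star-u_t,1\rangle,\qquad \dot a=h_t(\omega),\qquad \dot\omega=a\nabla h_t(\omega),\qquad h_t(\omega):=\langle u^\star-u_t,\sigma_\omega\rangle.\tag{2}$$

Here $\nabla$ is the tangential gradient. These are the dynamics of [1, Theorem 5]. Both $\sigma_\omega$ and $\nabla\sigma_\omega$ vanish at the extreme values of $b$, so $\Theta$ is invariant.

For an empirical initial measure, (2) is the gradient flow of a finite network. We write $u^m_t$ for this network when its $m$ neurons are drawn independently from $\mu_0$.

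### 2.4 Main results

Throughout, $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing.

**Theorem 1 (well-posedness).** *Let $d\ge1$, $\tau\ge1$ and $\mu_0\in\mathcal P_2(\Theta)$. There is a gradient curve starting from $\mu_0$. It is unique if*
$$\int e^{\varphi(|a|)}d\mu_0<\infty\quad\text{for some }\varphi\text{ with}\quad\int_1^\infty\frac{\varphi(R)}{R^2}\,dR=\infty.$$
*In this case, almost surely, $u^m_t\to u_t$ in $H^1(\Omega)$ locally uniformly in time.*

In dimension one, we observe the averaged slope at the midpoint,
$$S(u)=\int_0^1u'(x)\,\rho_{2\tau}(x-\tfrac12)\,dx.$$

**Theorem 2 (breakdown).** *Let $d=1$ and $\tau\ge10$. There are a finite sum $f=\sum_{k\ge1}f_k\cos(2\pi kx)$ and a time $T>0$ with the following property. Suppose $\int_1^\infty\varphi(R)R^{-2}dR<\infty$. Then, arbitrarily close to $\mathcal N(0,1)$ in total variation, there is a law $\nu$ with a smooth positive density, finite moments of all orders and $\int e^{\varphi(|a|)}d\nu<\infty$, such that for*
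$$\mu_0=\delta_0\otimes\nu\otimes\mathrm{Unif}\big(\{-1,1\}\times[-3,3]\big)$$
*the following statements hold, with some $t_*\in(0,T)$ and $\varepsilon_0>0$.*

1. *All gradient curves starting from $\mu_0$ coincide on $[0,t_*]$. If $\bar u_t$ is the function they represent, then $\sqrt m\sup_{t\le t_*}\|u^m_t-\bar u_t\|$ is bounded in probability.*
2. *For every $t>t_*$, the gradient curve is not unique on $[0,t]$, and $u^m$ has no deterministic limit in probability in $C([0,t];H^1)$.*
3. *For infinitely many $m$,*
$$\mathbb P\big(S(u^m_T)\ge\varepsilon_0\big)=\mathbb P\big(S(u^m_T)\le-\varepsilon_0\big)\ge\tfrac14 .$$
*Every number in $[-\varepsilon_0,\varepsilon_0]$ equals $S(u_T)$ for some gradient curve starting from $\mu_0$.*

For instance, $\varphi(R)=R/\log(e+R)$ is sufficient for the law of large numbers, while $\varphi(R)=R/\log^2(e^2+R)$ is not. The measure in Theorem 2 satisfies the support assumption [1, Hypothesis 1], and the source belongs to every spectral Barron space.

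## 3 Well-posedness of the gradient curve

Along a gradient curve, dominated convergence gives $\dot u_t=N_{\mu(t)}(u^\star-u_t)$, where
$$N_\mu v=\langle v,1\rangle+\int\Big(\langle v,\sigma_\omega\rangle\sigma_\omega+a^2\langle v,\nabla\sigma_\omega\rangle\cdot\nabla\sigma_\omega\Big)d\mu.\tag{3}$$
This operator is nonnegative, so $\|u^\star-u_t\|$ is nonincreasing. Consequently each derivative of $h_t$ in $\omega$ is bounded uniformly in time, and
$$|\dot c|+|\dot a|\le C,\qquad|\dot\omega|\le C|a|.\tag{4}$$

**Lemma 1.** *Let $\mu^j$ be gradient curves with $\mu^j(0)\to\mu_0$ in $W_2$. A subsequence converges in $W_2$, locally uniformly in time, to a gradient curve starting from $\mu_0$. The represented functions converge locally uniformly in $H^1$.*

*Proof.* Fix a bounded time interval. By (3) and (4), the functions $u^j_t$ are bounded in $H^2$ and uniformly Lipschitz in time with values in $H^1$. By Arzelà–Ascoli, a subsequence converges uniformly in $H^1$ to some $u_t$.

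The flows $\chi^j$ of (2) then converge locally uniformly to the flow $\chi$ associated with $u$, and $|\chi^j(t,\theta)|\le|\theta|+C$. The second moments of $\mu^j(0)$ are uniformly integrable. Hence $\mu^j(t)\to\chi(t)\#\mu_0$ uniformly in $W_2$, and this limit represents $u_t$. A diagonal extraction concludes. ∎

*Proof of Theorem 1.* For finitely supported data, (2) is a smooth ODE, whose solution is global by (4). Lemma 1 then gives existence for every $\mu_0$.

Consider two curves starting from $\mu_0$, on a bounded time interval. For their characteristics issued from the same point, set
$$\xi=|c-\tilde c|+|a-\tilde a|+(1+|a(0)|)\,|\omega-\tilde\omega|,\qquad \Delta(t)=\int\xi(t)\,d\mu_0.$$
Then $\|u_t-\tilde u_t\|\le C\Delta(t)$, and (2) gives
$$\dot\xi\le C(1+|a(0)|)\xi+C(1+|a(0)|)^2\Delta.$$
Also $\xi\le C(1+|a(0)|)$. By the Cauchy–Schwarz and Markov inequalities, the set $\{|a(0)|>R\}$ contributes at most $C_1e^{-\varphi(R)/2}$ to $\Delta$. Integrating the differential inequality over its complement and applying Grönwall's lemma, we get
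$$\Delta(t)\le e^{CR(t-r)}\big(\Delta(r)+C_1e^{-\varphi(R)/2}\big)\qquad(r\le t,\ R\ge1).$$

Let $B_k$ be the least positive integer with $C_1e^{-\varphi(B_k)/2}\le4^{-k}$. Then $\Delta$ needs time at least $1/(CB_k)$ to pass from $4^{-k}$ to $4^{-k+1}$. Since $\#\{k\ge1:B_k\le R\}\ge\varphi(\lfloor R\rfloor)/(2\log4)-C$,
$$\sum_k\frac1{B_k}=\int_1^\infty\#\{k:B_k\le R\}\,\frac{dR}{R^2}=\infty.$$
As $\Delta(0)=0$, it follows that $\Delta\equiv0$.

Finally, the empirical initial measures converge almost surely to $\mu_0$ in $W_2$. Lemma 1 and uniqueness give the last assertion. ∎

## 4 Breakdown of the infinite-width limit

### 4.1 Choice of the data

Let $d=1$ and $\tau\ge10$. Put $z=x-\frac12\in I=[-\frac12,\frac12]$ and $y=-wb-\frac12$. Since $\sigma$ is even, the feature of a neuron is $\sigma_y(z)=\sigma(z-y)$, and (2) gives
$$\dot a=h_t(y),\qquad\dot y=a\,h_t'(y).$$
Initially $y$ is uniform on $[-\frac72,\frac52]$. The feature vanishes when $|y|\ge\ell:=\frac32+\frac1\tau$, and for such neurons $a$ and $y$ do not move.

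Let $V$ be the span of the functions $\cos(2\pi kz)$, $k\ge1$, and put $g_v(y)=\langle v,\sigma_y\rangle$. Let $N_{\rm G}$ be the operator (3) for the product measure of Theorem 2 with $\mathcal N(0,1)$ in place of $\nu$. The next lemma is proved in Appendix A.

**Lemma 2.** *There are $v,v_1\in V$ such that $g_{v_1}''(0)=-1$ and:*

- *(a) $g_v''(0)=0$, $g_v''''(0)<0$ and $\langle N_{\rm G}v,\partial_y^2\sigma_0\rangle=-1$;*
- *(b) $v''(\frac12)<0$ and $(N_{\rm G}v)'(\frac12)<0$;*
- *(c) the critical points of $g_v$ in $(0,\ell)$ form a finite nonempty set and are nondegenerate.*

We take
$$u^\star=v+\eta v_1,\qquad f=-(u^\star)'',\qquad T=5\eta/4.$$
For $n\ge1$, define
$$R_n=100^{n-1}R_1,\qquad L_n=20\big(L_{n-1}+\varphi(2R_n)+\log R_n\big),\qquad p_n=e^{-L_n},$$
with $L_0=0$ and $p_0=1$. Let $\nu_n$ be a smooth probability density supported in $[R_n,R_n+1]$, and set
$$\nu=\Big(1-\sum_{n\ge1}p_n\Big)\mathcal N(0,1)+\sum_{n\ge1}p_n\nu_n.$$
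Neurons drawn from $\nu_n$ form *group $n$*. The Gaussian ones form group $0$.

**Order of the choices.** From now on, constants $C$ depend only on $\tau,v,v_1$. We first choose $\eta$ small in terms of these constants. We then choose $R_1\ge100$ large in terms of $\eta$ and $\varphi$. In particular, $f$ and $T$ do not depend on $\varphi$.

The recursion gives
$$\sum_{n\ge1}\frac{L_{n+1}}{R_n}\le2500\sum_{n\ge1}\frac{\varphi(2R_n)+\log R_n}{R_n}.$$
The right side tends to zero as $R_1\to\infty$, because $\varphi(2R)/R\le4\int_{2R}^{4R}\varphi(r)r^{-2}dr$. We may therefore assume
$$p_n\le p_{n-1}^{20}R_n^{-20},\qquad\sum_{n\ge1}\frac{L_{n+1}}{R_n}\le\frac{\eta^2}{100}.\tag{5}$$
The $p_n$ decay doubly exponentially, $p_ne^{\varphi(2R_n)}\le R_n^{-20}$, and $\varphi(R)=o(R)$. So $\nu$ has all the properties listed in Theorem 2. We will also use
$$R_k\,\frac{\log R_n}{R_n}\le\frac{\log R_k}{50}\qquad(1\le k<n).\tag{6}$$

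### 4.2 A symmetric gradient curve

Approximate $\mu_0$ by finitely supported measures whose restrictions to $\{|y|<\ell\}$ are invariant under $y\mapsto-y$. Since $u^\star$ is even in $z$, Lemma 1 gives a gradient curve $\bar\mu$ for which $\bar u_t$ and $\bar h_t$ are even. Bars will always refer to this curve. Set
$$\kappa(t)=\bar h_t''(0).$$

**Lemma 3.** *The following hold for $t\in[0,T]$, with intervals independent of $t,\eta,R_1$.*

- *(a) $|\kappa(t)-(t-\eta)|\le\eta/100$ and $\frac12\le\kappa'(t)\le\frac32$.*
- *(b) On an interval $W=[-y_W,y_W]$, we have $\bar h_t''\le\kappa(t)$ and $\bar h_t'(y)=(\kappa(t)-\alpha y^2)y$, where $\alpha=\alpha(t,y)\asymp1$. Moreover $\bar h_t'(y_W)\le-1/C$, and $\langle\sigma_y-\sigma_0,\partial_y\sigma_0\rangle/y\ge1/C$ on $W\setminus\{0\}$.*
- *(c) On an edge interval $[\ell-y_1,\ell)$, we have $\bar h_t'<0$, $\partial_t\bar h_t'\le0$ and $\bar h_t''\ge0$.*
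- *(d) The rest of $(0,\ell)$ is a finite union of repelling, attracting and transit intervals. On a repelling interval, $\bar h_t''\ge1/C$ and $\bar h_t'$ points outward at the endpoints. On an attracting interval, $\bar h_t''<0$ and $\bar h_t'$ points inward. On a transit interval, $|\bar h_t'|\ge1/C$. A repelling interval separates $W$ from the edge.*

*Proof.* The function $\bar u_0$ is a constant, which tends to zero as $R_1\to\infty$. By (4), Gaussian neurons move by at most $C\eta(1+|a|)$. The other groups contribute $O(\sum p_nR_n^2)$ to (3). Hence, uniformly on $[0,T]$ and in any fixed $C^j(I)$ norm, $u^\star-\bar u_t$ is as close as we wish to $v$, and its time derivative to $-N_{\rm G}v$.

Lemma 2 and Taylor's formula now give (a), (b) and (d). For the last claim of (d), note that the smallest positive critical point of $g_v$ is a local minimum.

For (c), take $y_1\le1/\tau$. On the edge, (1) and an integration by parts give
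$$\bar h_t'(y)=-\int_Iq_t(z)\,\rho_\tau(z-y+1)\,dz,\qquad q_t(z)=(u^\star-\bar u_t)'(z)+(\tfrac12-z)\int_I(u^\star-\bar u_t).$$
Only $z\ge\frac12-y_1$ contributes. We have $q_0(\frac12)=0$. For small $y_1$, Lemma 2(b) gives $q_0'<0$ and $\partial_tq_t>0$ on $[\frac12-y_1,\frac12]$. This proves the first two inequalities. The third follows because $z-y+1\le0$, so that $\rho_\tau'(z-y+1)\ge0$. ∎

Let $t_*$ be the zero of $\kappa$, and put
$$G(t)=\int_0^t\kappa_+,\qquad\beta=\eta^2/16.$$
By Lemma 3(a) and the convexity of $G$, for $t_*\le r\le t\le T$,
$$G(t)\le\kappa(t)^2\le3G(t),\qquad G(t)-G(r)\ge\tfrac16(t-r)\kappa(t),\qquad G(T)\ge\eta^2/40.\tag{7}$$
Direct integration also gives
$$\int_{\eta/4}^t\kappa\le-\beta\quad(\eta/2\le t\le T),\qquad\int_{\eta/2}^t\kappa\le-\beta\quad(t_*\le t\le T).\tag{8}$$

By (4), outer weights vary by at most $1$ on $[0,T]$. For a neuron of a group $n\ge1$, we measure the expansion outside $W$ by
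$$A=\exp\int_0^T\big(\bar a\,\bar h_t''(\bar y)\big)_+\mathbf 1_{\bar y\notin W}\,dt.$$
Call the neuron *late* if $\bar y$ first enters $W$ at a time in $(\eta/4,T]$.

**Lemma 4.** *In group $n\ge1$, $\mathbb E A\le CR_n^2$ and $\mathbb P(\text{late})\le Ce^{-\eta R_n/C}$.*

*Proof.* Write $R=R_n$ and condition on $a(0)$. A trajectory may begin with a stay in a repelling or edge interval. It then crosses at most one transit interval, in time at most $C/R$, and remains in $W$ or in an attracting interval. Only the initial stay can contribute more than a constant factor to $A$.

*Repelling intervals.* Let $U$ be one of them, and let $U_t$ be the set of initial positions whose trajectory stays in $U$ until time $t$. For two such trajectories, let $P$ and $P_a$ be the differences of positions and of weights, with $P(0)>0=P_a(0)$. While $P>0$,
$$\dot P\ge RP/C-C|P_a|,\qquad|\dot P_a|\le CP.$$
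For large $R$, the inequality $|P_a|\le P$ is preserved and $P$ grows at rate at least $R/C$. Thus $y(0)\mapsto\bar y(t)$ is injective on $U_t$, and $|U_t|\le Ce^{-Rt/C}$. A late neuron stays in a repelling interval until time $\eta/4-C/R$, which proves the second bound.

The same argument for the linearized equations gives
$$\frac{\partial\bar y(t)}{\partial y(0)}\ge C^{-1}\exp\int_0^t\bar a\bar h''\qquad\text{on }U_t.$$
Changing variables, $\int_{U_t}\exp(\int_0^t\bar a\bar h'')\,dy(0)\le C$. Writing the exponential at the exit time as the integral of its derivative, we obtain
$$\int_UA\,dy(0)\le C+CR\int_0^T\!\!\int_{U_t}\exp\Big(\int_0^t\bar a\bar h''\Big)dy(0)\,dt\le CR.$$

*Edges.* By symmetry, consider the right edge. The quantity $H(t)=-\bar h_t'(\bar y(t))$ satisfies $\dot H\ge\bar a\bar h''H\ge0$. The function $-\bar h_t'$ is nonnegative on $[\bar y,\infty)$ and has bounded second derivative, so Taylor's formula gives $\bar h''\le C\sqrt H$. The period during which $H\le R^{-2}$ therefore contributes at most $C$ to $\log A$. The rest of the stay contributes at most $\log(CR^2)$. ∎

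### 4.3 Stability up to the critical time

Let $u_t$ be represented by another gradient curve, and suppose that $e(t)=u_t-\bar u_t$ satisfies $\|e(0)\|\le1$. With the convention $R_0=0$, define
$$D_k(t)=\sup_{r\le t}e^{R_k(G(t)-G(r))}\|e(r)\|\qquad(k\ge0).$$
These quantities are nondecreasing in $t$ and in $k$. They all equal $D_0(t)$ when $t\le t_*$.

For characteristics of the two curves issued from the same point, put $\xi=|a-\bar a|+|y-\bar y|$. Then $\xi\le C$ and
$$\|a\sigma_y-\bar a\sigma_{\bar y}\|\le C(1+|a(0)|)\,\xi.$$

**Lemma 5.** *Every neuron satisfies $|c-\bar c|\le C\eta D_0$ and $\xi\le C\eta e^{C|a(0)|}D_0$. In group $k\ge1$,*
$$\xi(t)\le CR_k^2A\,D_k(t),$$
*and $D_k$ may be replaced by $D_0$ if $\bar y$ does not visit $W$ during $[0,T]$.*

*Proof.* The bound on $c-\bar c$ is immediate. Subtracting the equations for $(a,y)$ gives
$$\dot\xi\le\Big((\bar a\bar h_t''(\bar y))_++C+C(1+|a(0)|)\xi\Big)\xi+C(1+|a(0)|)\|e\|.$$
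Grönwall's lemma yields the first bound on $\xi$.

In group $k$, we have $(\bar a\bar h'')_+\le(R_k+2)\kappa_+$ on $W$. As long as $\xi\le1/R_k$, we thus get $\xi\le CR_kAD_k$. If $\xi$ reaches $1/R_k$ by time $t$, then $CR_k^2AD_k(t)\ge1$, and the claim follows from $\xi\le C$. If $\bar y$ does not visit $W$, the factor involving $G$ is absent. ∎

For a network of width $m$, let $\bar\theta_i$ be the characteristics of $\bar\mu$ issued from its initial neurons. They are independent. Define the sampling error
$$\zeta(t)=\frac1m\sum_{i=1}^m\Phi(\bar\theta_i(t))-\bar u_t.$$
Since $\|\frac d{dt}\Phi(\bar\theta)\|\le C(1+a(0)^2)$ and $\int a^4d\nu\le C$, variance bounds for $\zeta(0)$ and $\dot\zeta(t)$ give
$$\mathbb E\|\zeta(0)\|\le Cm^{-1/2},\qquad\mathbb E\sup_{t\le T}\|\zeta(t)-\zeta(0)\|\le C\eta\,m^{-1/2}.\tag{9}$$

*Proof of Theorem 2, part 1.* For $t\le t_*$, Lemma 5 gives $\|\Phi(\theta)-\Phi(\bar\theta)\|\le\Lambda D_0(t)$. Here $\Lambda=C\eta e^{C|a(0)|}$ in group $0$, and $\Lambda=C\eta+CR_k^3A$ in group $k$. By Lemma 4 and (5), $\mathbb E\Lambda\le\frac14$.

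For a second curve starting from $\mu_0$, integration gives $D_0(t_*)\le\frac14D_0(t_*)$, hence uniqueness. For the finite network, $\frac1m\sum\Lambda_i\le\frac12$ and $\|e(0)\|\le1$ with probability tending to one. Then $D_0(t_*)\le2\sup_t\|\zeta(t)\|$, and (9) concludes. ∎

### 4.4 The cascade

Take $m=\lceil p_N^{-10}\rceil$ with $N$ large, and let $e=u^m-\bar u$. The force at the symmetric point is
$$s(t):=h_t'(0)=-\langle e(t),\partial_y\sigma_0\rangle=-2S(u^m_t).$$
By Lemma 3(b), a neuron in $W$ satisfies
$$\dot y=a\,s(t)+a\big(\kappa(t)-\alpha y^2+O(\|e(t)\|)\big)y.\tag{10}$$

Group $n$ will be displaced by a force of size $Q_n$, where
$$Q_N=m^{-1/2},\qquad Q_n=R_{n+1}p_{n+1}\quad(0\le n<N).$$
By (5),
$$R_ne^{-\beta R_n}\le p_{n+1}\le Q_n\le p_n^5\qquad(1\le n\le N).\tag{11}$$

#### 4.4.1 A good event

**Lemma 6.** *For large $N$, the following hold together with probability at least $\frac12$.*

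- *For all $t\le T$, $\|\zeta(t)\|\le CQ_N$ and $|\langle\zeta(t),\partial_y\sigma_0\rangle|\ge Q_N/C$.*
- *The sum of the $\Lambda_i$ over group $0$ is at most $C\eta m$, and the groups $k>N$ are empty.*
- *Each group $1\le k\le N$ has at most $2mp_k$ neurons. At least $mp_k/C$ of them start in $W$, at most $me^{-\beta R_k}$ are late, and $\sum A_i\le mp_kR_k^3$ over the group.*

*Proof.* The variance of $a\langle\sigma_y,\partial_y\sigma_0\rangle$ under $\mu_0$ is at least $1/C$, because of the Gaussian component. The central limit theorem and (9) give the first item at $t=0$ with probability at least $0.9$. For small $\eta$, (9) extends it to $[0,T]$, with doubled constant and probability at least $0.8$.

The second item has probability tending to one, by the law of large numbers and $mp_{N+1}\to0$.

By the Chebyshev and Markov inequalities and Lemma 4, the third item fails with probability at most
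$$C\sum_{k=1}^N\Big(\frac1{mp_k}+e^{(\beta-\eta/C)R_k}+\frac1{R_k}\Big).$$
This is small by the order of the choices, since $\beta=\eta^2/16$. ∎

We work on this event, and the rest of the argument is deterministic. Set $\delta_0=C\eta$ with $C$ large enough, and $\delta_k=R_k^{-13}$ for $k\ge1$. The number
$$\delta:=\sum_{k\ge0}\delta_k(1+R_k)^7$$
is as small as we wish. By Lemma 5, the terms $a_i\sigma_{y_i}-\bar a_i\sigma_{\bar y_i}$ of group $k\ge1$ contribute at most $Cp_kR_k^6D_k\le\delta_kD_k$ to $e-\zeta$. Hence
$$\|e(t)-\zeta(t)\|\le\sum_{k=0}^N\delta_kD_k(t).\tag{12}$$
Their contribution is also at most $CR_kp_k$, so $D_0(T)\le CR_1p_1$. In particular, $h_t'$ points inward at the endpoints of $W$.

Let $\mathcal C_n$ be the set of neurons of group $n$ with $\bar y(\eta/4)\in W$ and $y(\eta/2)\in W$. Both trajectories then stay in $W$. The set $\mathcal C_n$ contains all the neurons of the group that start in $W$, so $|\mathcal C_n|\asymp mp_n$.

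**Lemma 7.** *For $1\le n\le N$ and $t\in[t_*,T]$,*
$$\Big\|e(t)-\frac1m\sum_{i\in\mathcal C_n}a_i(\sigma_{y_i}-\sigma_0)\Big\|\le\sum_{k<n}\delta_kD_k(t)+CQ_n+\frac Cm\sum_{i\in\mathcal C_n}\sup_{[t_*,t]}y_i^2.$$

*Proof.* The outer biases and the groups $k<n$ are treated as in (12). The groups $k>n$, the late neurons of group $n$ and $\zeta$ contribute at most $CQ_n$, by (11).

Write $R=R_n$. A neuron of group $n$ for which $\bar y$ does not visit $W$ contributes at most $CR^3A_iD_0/m$. The remaining ones have $\bar y(\eta/4)\in W$, and (8) gives
$$|\bar y(t)|\le Ce^{-\beta R}\qquad(t\ge\eta/2).$$
If such a neuron is not in $\mathcal C_n$, then $\xi(\eta/2)\ge y_W/2$. By Lemma 5, its trivial bound $CR/m$ is again at most $CR^3A_iD_0/m$.

For a neuron in $\mathcal C_n$, write
$$a\sigma_y-\bar a\sigma_{\bar y}=a(\sigma_y-\sigma_0)+(a-\bar a)\sigma_0+\bar a(\sigma_0-\sigma_{\bar y}).$$
The last term is $O(Q_n)$. For the middle term, apply Lemma 5 at time $t_*$ and integrate from there, using $|\bar h_t(y)-\bar h_t(0)|\le Cy^2$. This gives
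$$|a-\bar a|(t)\le CR^2A\,D_0(t)+C\sup_{[t_*,t]}y^2+CQ_n.$$
All the terms involving $A_i$ add up to at most $Cp_nR^6D_0\le\eta D_0$, which is absorbed in $\delta_0D_0$. ∎

#### 4.4.2 The induction

Put $\lambda_n=R_n^3Q_n$. Starting from $t'_{N+1}=t_*$, define deterministic times for $n=N,\dots,1$ by
$$G(t_n)=G(t'_{n+1})+\frac{6\log R_n}{R_n},\qquad G(t_n')=G(t_n)+\frac{\log(1/\lambda_n)}{R_n},$$
and set $t_0=T$. By (5), (7) and (11),
$$G(t_n')\le2\sum_{k\ge n}\frac{L_{k+1}}{R_k}<G(T).\tag{13}$$
These times therefore lie in $(t_*,T)$ for every $N$. This is where the convergence of $\int\varphi(R)R^{-2}dR$ matters.

We prove by descending induction that there are signs $\epsilon_n$ such that
$$D_{n-1}(t_n)\le\lambda_n,\qquad\epsilon_ny_i(t_n)\ge R_n^2\lambda_n,\qquad\sup_{[t_*,t_n]}|y_i|\le R_n^6\lambda_n\qquad(i\in\mathcal C_n).\tag{$P_n$}$$
No unspecified constant appears in $(P_n)$, so constants do not accumulate during the induction.

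The next lemma shows that a force of essentially constant sign moves a whole group in one direction.

**Lemma 8.** *Write $R=R_n$ and $Q=Q_n$. Suppose that $D_n(t_n)\le CR^7Q$ and that, for a sign $\epsilon$ and all $r\le t_n$,*
$$\epsilon s(r)\ge C^{-1}Q\sqrt{\kappa(r)_+}\,\mathbf 1_{r\ge t'_{n+1}}-CQ\,e^{-R(G(t_n)-G(r))}.$$
*Then the last two inequalities of $(P_n)$ hold with $\epsilon_n=\epsilon$.*

*Proof.* By (10), a neuron of $\mathcal C_n$ satisfies
$$y(t)=\Gamma(t,\tfrac\eta2)\,y(\tfrac\eta2)+\int_{\eta/2}^t\Gamma(t,r)\,a(r)s(r)\,dr,\qquad\Gamma(t,r)=\exp\int_r^ta\big(\kappa-\alpha y^2+O(\|e\|)\big).$$
Up to time $t_n$ we have $R\|e\|\le1$, so $\Gamma(t,r)\le C\exp(R\int_r^t\kappa)$. For $t\in[t_*,t_n]$, (8) gives
$$|y(t)|\le Ce^{-\beta R}+CRD_n(t)\le CR^8Q\le R^6\lambda_n.$$
In particular $Ry^2\le1$ on this interval. Hence $\Gamma(t_n,r)\ge C^{-1}e^{R(G(t_n)-G(r))}$ for $r\ge t_*$.

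Consider the times $r$ with $1\le R(G(r)-G(t'_{n+1}))\le2$. They form an interval of length at least $1/R$. On it, $\Gamma(t_n,r)\ge R^6/C$, and $\sqrt\kappa\ge R^{-1/4}$ by (7). Therefore
$$\epsilon y(t_n)\ge C^{-1}R^{23/4}Q-CRQ-Ce^{-\beta R}\ge R^5Q=R^2\lambda_n.\qquad∎$$

Once displaced, the group moves away by itself and creates a much larger force of the opposite sign.

**Lemma 9.** *If $(P_n)$ holds, then $|s(t_{n-1})|\ge2p_n$. If moreover $n\ge2$, then $(P_{n-1})$ holds with $\epsilon_{n-1}=-\epsilon_n$.*

*Proof.* Write $R=R_n$, $\lambda=\lambda_n$ and $\gamma(t)=G(t)-G(t_n)$, and set
$$X(t)=\frac Rm\sum_{i\in\mathcal C_n}|y_i(t)|,\qquad J(t)=\lambda e^{R_{n-1}\gamma(t)}.$$
For $n\ge2$ we have $J(t_{n-1})=\lambda^{0.99}R_{n-1}^6$, and for $n=1$ we have $J=\lambda$. By (5), (7) and (11), on $[t_n,t_{n-1}]$,
$$J\le p_n^4,\qquad\sqrt\kappa\ge R^{-1/4}.\tag{14}$$
We work on the maximal subinterval of $[t_n,t_{n-1}]$, starting at $t_n$, on which
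$$\|e\|\le|y_i|/R\qquad\text{for all }i\in\mathcal C_n.\tag{15}$$
By $(P_n)$, this inequality is strict at $t_n$.

*Step 1: motion of the group.* By (10) and (15), $\dot y_i=(R\kappa-a_i\alpha y_i^2+O(1))y_i$. So $y_i$ keeps the sign $\epsilon_n$. The equation for $y_i^{-2}$ is linear, and gives
$$y_i(t)^{-2}\asymp y_i(t_n)^{-2}e^{-2R\gamma(t)}+R\int_{t_n}^te^{-2R(G(t)-G(r))}dr.$$
The last term is at most $3/\kappa(t)$ by (7). It is at least $(1-e^{-2R\gamma(t)})/(2\kappa(t))$ because $\kappa$ increases. Since $y_i(t_n)^2\le\kappa(t_n)$, we conclude that
$$|y_i(t)|\asymp\min\Big(|y_i(t_n)|e^{R\gamma(t)},\sqrt{\kappa(t)}\Big).\tag{16}$$

The minimum in (16) is nondecreasing. By $(P_n)$ and (14), it equals its first argument as long as $G(t)\le G(t_n')-7\log R/R$. Thus, for $k<n$ and $t_n\le r\le t$,
$$e^{R_k(G(t)-G(r))}X(r)\le CM_kX(t),\tag{17}$$
where $M_0=1$ and, for $k\ge1$,
$$M_k=\exp\Big(R_k\Big[\frac{7\log R_n}{R_n}+\frac{6\log R_{n-1}}{R_{n-1}}\Big]\Big).$$
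By (6), $M_k\le(1+R_k)^7$, and $M_k\le1+R_k$ when $k\le n-2$.

*Step 2: the group dominates the error.* By $(P_n)$ and (16), the last two terms in Lemma 7 are at most $C(J+X/R)$. Let $Z$ be the supremum of $\|e\|/(X+J)$ on our interval. From $D_{n-1}(t_n)\le\lambda$ and (17),
$$D_k\le J+CZM_k(X+J)\qquad(k<n).$$
Lemma 7 gives $Z\le C+C\delta(1+Z)$, so $Z\le C$. We now pair the decomposition of Lemma 7 with $\partial_y\sigma_0$ and use Lemma 3(b). Since $\delta$ and $1/R$ are small, we obtain
$$D_k\le CM_k(X+J)\quad(k<n),\qquad-\epsilon_ns\ge X/C-CJ.\tag{18}$$

*Step 3: the interval is all of $[t_n,t_{n-1}]$.* By $(P_n)$ and (16), the $|y_i|$ differ by a factor at most $CR^4$. Thus $X\le Cp_nR^5|y_i|\le R^{-2}|y_i|$ for every $i\in\mathcal C_n$. Likewise, $(P_n)$, (14) and (16) give $J\le CR^{-2}|y_i|$. By (18), $\|e\|\le CR^{-2}|y_i|$, so (15) remains strict.

*Step 4: conclusion.* We have $X\le CQ_{n-1}$ throughout. For $t\ge t_n'$, (16) gives $X\ge Q_{n-1}\sqrt\kappa/C$. Hence
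$$|s(t_{n-1})|\ge R^{3/4}p_n/C-Cp_n^4\ge2p_n.$$

Let $n\ge2$. By (14) and (18),
$$D_{n-1}(t_{n-1})\le CR_{n-1}^7Q_{n-1},\qquad D_{n-2}(t_{n-1})\le CR_{n-1}Q_{n-1}\le\lambda_{n-1}.$$
For $r\le t_n$, the first inequality of $(P_n)$ gives $|s(r)|\le CJ(r)$. For all $r\le t_{n-1}$,
$$J(r)\le Q_{n-1}\,e^{-R_{n-1}(G(t_{n-1})-G(r))}.$$
Together with (18), these bounds are the hypotheses of Lemma 8 for group $n-1$ and the sign $-\epsilon_n$. ∎

### 4.5 Proof of Theorem 2, parts 2 and 3

We first start the induction. On $[0,t_N]$, (6) gives $D_N\le R_N^6D_0$ and $D_k\le(1+R_k)D_0$ for $k<N$. Then (12) gives $\|e-\zeta\|\le\delta D_0$. By Lemma 6, $D_0(t_N)\le CQ_N$ and $|s|\ge Q_N/C$ on $[0,t_N]$. In particular, $s$ has constant sign there. Lemma 8 applies, and $D_{N-1}(t_N)\le CR_NQ_N\le\lambda_N$. So $(P_N)$ holds.

By Lemma 9, for all large $N$ and with probability at least $\frac12$,
$$|S(u^m_{t_{n-1}})|\ge p_n\qquad(1\le n\le N).\tag{19}$$

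Replacing $y$ by $-y$ for all neurons with $|y|<\ell$ preserves the law of the sample and changes $S(u_t^m)$ into its opposite. Taking $n=1$ in (19) therefore gives the probability bound of part 3, with $\varepsilon_0=p_1$.

Let $t>t_*$. By (13), there is $n\ge2$ such that $t_{n-1}\le t$ for every $N\ge n$. By symmetry, a deterministic limit on $[0,t]$ would satisfy $S\equiv0$, which contradicts (19). Next, choose realizations that satisfy (19) and whose initial measures converge to $\mu_0$ in $W_2$. Lemma 1 gives a gradient curve starting from $\mu_0$ with $\sup_{r\le t}|S(u_r)|\ge p_n$. It differs from $\bar\mu$ on $[0,t]$. This proves part 2.

Finally, choose empirical measures $\mu_N^\pm\to\mu_0$ for which $\pm S(u_T)\ge\varepsilon_0$. Their convex combinations are finitely supported, and converge to $\mu_0$ uniformly in the mixing coefficient. By continuous dependence for ODEs, $S(u_T)$ is a continuous function of this coefficient. It therefore takes any prescribed value in $[-\varepsilon_0,\varepsilon_0]$. Lemma 1 gives a gradient curve starting from $\mu_0$ with this value. ∎

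## 5 Conclusion

Among moment conditions $\mathbb E\,e^{\varphi(|a|)}<\infty$ with $\varphi$ nondecreasing, those that guarantee the infinite-width limit of [1] for all data are exactly those with $\int^\infty\varphi(R)R^{-2}dR=\infty$. Independence of the parameters, uniform inner parameters and a smooth source do not lower this threshold. Below it, the deterministic description can be valid for a positive time and then fail.

Several questions remain open. The example is one-dimensional, and the probability bound is proved along a sequence of widths. The large weights come in separated groups, which prevents cancellations in the cascade. We do not know whether the breakdown also occurs for regular laws such as Weibull or log-normal ones. The result also says nothing about whether the different branches converge to $u^\star$ as $t\to\infty$.

## Appendix A. Proof of Lemma 2

*Conditions (a) and (b).* Put $K=\frac16\big(\sigma*\sigma-(\sigma*\sigma)''\big)$. The variable $y$ has density $\frac16$ on $[-\ell,\ell]$, and the Gaussian has second moment one. For $v\in V$, formula (3) therefore gives
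$$N_{\rm G}v(z)=-\int_IK'(z-z')\,v'(z')\,dz'.$$
On $I$ we have $\sigma''=-2\rho_{2\tau}$, and $v'$ is odd. It follows that
$$g_v''(0)=-2\int_Iv'\rho_{2\tau}',\qquad g_v''''(0)=-2\int_Iv'\rho_{2\tau}''',$$
$$(N_{\rm G}v)'(\tfrac12)=-\tfrac12\int_Iv'F_1,\qquad\langle N_{\rm G}v,\partial_y^2\sigma_0\rangle=2\int_Iv'F_2,$$
where
$$F_1(z)=K''(\tfrac12-z)-K''(\tfrac12+z),\qquad F_2(z)=(K'''*\rho_{2\tau})(z)+K(\tfrac12-z)-K(\tfrac12+z).$$

By (1), the even function $\sigma''*\sigma''$ is supported within distance $2/\tau\le0.2$ of the integers, and has mass $6$ near zero. So $K$ is a cubic polynomial on $[0.2,0.8]$, with $K'''=\frac12$. On $[0.25,0.3]$, we thus have $F_1=-z$, while $F_2$ equals $\frac12$ plus an odd polynomial, and $\rho_{2\tau}=0$. The functions $\rho_{2\tau}'$ and $\rho_{2\tau}'''$ are independent, since a nonzero compactly supported function solves no constant-coefficient linear ODE. Hence $\rho_{2\tau}',\rho_{2\tau}''',F_1,F_2$ are linearly independent odd functions on $I$.

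The derivatives of elements of $V$ are dense in the odd part of $L^2(I)$, so the four functionals above are independent on $V$. The functional $v\mapsto v''(\frac12)$ is independent of them, because it is unbounded for the norm $\|v'\|_{L^2}$. All five values can therefore be prescribed. This gives $v_1$, and a function $v$ satisfying (a) and (b).

*Condition (c).* We perturb $v$ inside $V_0=\{v\in V:g_v''(0)=0\}$. Note that
$$g_v'(y)=-\tfrac12\int_Iv'(z)\big(\sigma''(z-y)-\sigma''(z+y)\big)dz.$$
For $y>0$ and $z\in(\frac1{2\tau},\frac12)$, the bracket equals
$$\rho_\tau(z+1-y)-\rho_\tau(z-1+y)-2\rho_{2\tau}(z-y).$$
Recall that $\rho$ is even and strictly decreasing on $[0,1]$. If $0<y\le\frac12$, this expression is negative when $|z-y|<\frac1{2\tau}$. If $\frac12<y<\ell$ and $y\ne1$, it is nonzero when $z$ is within $\frac1\tau$ of $|1-y|$. In both cases the bracket is not a multiple of $\rho_{2\tau}'$. So, for each $y\in(0,\ell)\setminus\{1\}$, the functional $v\mapsto g_v'(y)$ is nonzero on $V_0$.

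The functional $g_v''(1)=\int_Iv'\rho_\tau'$ is also nonzero on $V_0$. After a small perturbation, we may assume $g_v''(1)\ne0$.

For $y$ close to $\ell$ from below, $g_v'(y)=-\int_Iv'(z)\rho_\tau(z-y+1)\,dz<0$, since $v'(\frac12)=0$ and $v''(\frac12)<0$. Hence there is $\varepsilon>0$ such that, throughout a $C^3$ neighbourhood of $v$ in $V_0$,
$$g'<0\ \text{ on }(0,\varepsilon]\cup[\ell-\varepsilon,\ell),\qquad g''\ne0\ \text{ on }[1-\varepsilon,1+\varepsilon].$$
By compactness, there are finitely many $\tilde v_j\in V_0$ such that the functions $g_{\tilde v_j}'$ have no common zero on the closure of the remaining part of $(0,\ell)$. By the parametric form of Sard's theorem, adding an arbitrarily small combination of the $\tilde v_j$ makes all critical points there nondegenerate. They are then finite in number.

These perturbations preserve $g_v''(0)=0$ and the signs of the other four quantities. Multiplying $v$ by a positive constant restores the normalization in (a).

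Finally, $g_v$ is even, is positive just below $\ell$, vanishes at $\ell$, and has integral zero. It cannot be monotone on $(0,\ell)$, so it has a critical point there. ∎
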